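# The detection threshold for signals hidden in a continuous Wishart spectrum: edge modes and phase-ordering kinetics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase-ordering kinetics has been proposed as a probe of signals lying inside the continuous part of an empirical spectrum. We determine what its slow modes can see, for the sample covariance matrix of $N$ Gaussian returns observed $P\asymp N$ times, with $N/P$ bounded away from $1$ from below. We assume that the continuous spectrum ends at a regular edge; outliers and a market mode are allowed. We prove that, after a deterministic change of variable, the top $N^{1-\epsilon}$ eigenvalues of the continuous spectrum are close in total variation to the Airy$_1$ points. From this we obtain the exact limiting error of the optimal test based on the $k$ slowest modes. If the noise level is unknown, their relaxation rates carry no information for $k\ll N^{2/5}$, even about a signal of extensive rank. For $k\gg N^{2/5}$ they reveal every signal that changes one explicit shape coefficient by a fixed amount. For the normalized autocorrelation of the quenched kinetics, the corresponding time is $N^{2/5+o(1)}$.

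## I. Introduction

Statistical physics and data analysis both try to isolate a few relevant degrees of freedom. Principal component analysis does so when the signal produces eigenvalues outside the bulk [1]. Most eigenvalues of financial correlation matrices, however, form a continuum close to a rescaled Marchenko–Pastur (MP) law [2], and many weak factors can hide there.

Field-theoretic approaches look for such signals at the upper edge of the continuum, which plays the role of the infrared; see the review [3]. Achitouv, Lahoche and Ousmane Samary [4] remove the outliers and let the remaining eigenvalues drive a Langevin equation. They then compare the relaxation of the slowest modes with that of pure noise. This raises a basic question: how many slow modes must be observed before any procedure can see the signal?

We answer it for Gaussian returns and a regular edge. An impossibility statement must cover all tests, so it requires universality in total variation for a growing number of eigenvalues. Theorem 1 provides this for $N^{1-\epsilon}$ eigenvalues, without any condition on the shape of the spectral density away from the edge. Theorem 2 gives the exact detection threshold, and Theorem 3 translates it into a time scale.

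Edge universality for general population covariances is known for a fixed number of eigenvalues, in distribution [5–8]. For $\beta$-ensembles, Bourgade, Erdős and Yau [9] treat smooth functions of finitely many eigenvalues with indices below $N^{2/5-\epsilon}$. They also note that the classical locations of two ensembles agree on the local scale in that range, which is the origin of our exponent. Approximate transports are available for $\beta$-ensembles [10] and weakly coupled matrix models [11], and operator couplings are studied in [12]. These do not cover a real Wishart matrix with general covariance, whose eigenvalue density contains a strongly coupled angular integral. Tests using the whole spectrum are studied in [13] for finitely many spikes and in [14] for many weak spikes.

As in [9], we condition on the eigenvalues outside a window. The new point is to condition on their eigenvectors too, and to show that the remaining angular integral is weakly coupled. We then use Schwinger–Dyson equations as in [15], changes of variables as in [10,16], and total positivity.

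Section II defines the model. Section III proves universality, and Section IV derives the thresholds. Section V concludes. The appendices state the published results that we use.

## II. The model

Let $Z$ be an $N\times P$ matrix of independent standard real Gaussians, and let $\Sigma$ be a covariance matrix with eigenvalues $\sigma_a$. Put

$$W=\frac1P\Sigma^{1/2}ZZ^T\Sigma^{1/2},\qquad f(\xi)=\frac1\xi+\frac1P\sum_a\frac{\sigma_a}{1-\sigma_a\xi}.$$

For $\operatorname{Im}z>0$, the equation $f(\xi)=z$ has a unique solution with $\operatorname{Im}\xi<0$. It is $\xi(z)=\int\mu(dx)/(z-x)$, where $\mu$ is the deformed MP law of $Z^T\Sigma Z/P$ [7]. Differentiating in $z$ and comparing at infinity gives

$$P\int\log(z-x)\,\mu(dx)=P(z\xi-1-\log\xi)+\sum_a\log(1-\sigma_a\xi).\tag{1}$$

**Definition.** *Fix $\tau>0$. A regular model consists of $N,P,\Sigma$ and a point $\xi_+\in[\tau,1/\tau]$ such that:*

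1. *$\tau\le q:=N/P\le1-\tau$;*
2. *$\tau\le\sigma_a\le N^{1/\tau}$ for all $a$, and at most $1/\tau$ of the $\sigma_a$ exceed $1/\tau$;*
3. *$f'(\xi_+)=0$, $f''(\xi_+)\ge\tau$, and $|1-\sigma_a\xi_+|\ge\tau$ for all $a$.*

Condition 2 allows a market mode. Condition 3 says that $E=f(\xi_+)$ is a square-root edge with a gap above it. There are $r_0=\#\{a:\sigma_a\xi_+>1\}$ outliers above this gap, and $r_0$ need not be bounded. We label the eigenvalues of $W$ as

$$x_{1-r_0}>\dots>x_0>x_1>x_2>\cdots,$$

so that $x_1$ is the top of the continuous spectrum. The unit eigenvectors are $u_i$.

The function $f$ is analytic and bounded on a fixed disc around $\xi_+$, so $\xi(z)$ is analytic in $\sqrt{z-E}$ near $E$. Hence the quantile function $X$, defined by

$$P\,\mu([X(s),E])=Ns^{3/2},$$

is analytic, bounded and injective on a fixed disc around $0$, with $X(0)=E\asymp1$ and $-X'(0)\asymp1$. We extend its real restriction to a decreasing homeomorphism $\mathbb R\to(0,\infty)$, and write

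$$Y(s)=1/X(s)=v_0+v_1s+v_2s^2+\cdots.$$

The kinetics of [4] is

$$\boxed{\dot\varphi_i=-[\lambda_i+\mathsf m(t)]\varphi_i+\eta_i(t),\qquad\lambda_i=\frac1{x_i}-\frac1{x_1},\quad i\ge1,}$$

with centered white noise $\eta_i$ and equal nonzero initial values. In [4] the eigenvalues are measured from the lower edge before inversion; here they are measured from $0$.

In the quenched regime, the self-consistent mass $\mathsf m(t)$ does not depend on the noise. We take that solution as the definition of the observables. At every temperature, $F_i(t)=\langle\varphi_i(t)\varphi_i(0)\rangle$ then satisfies $F_i/F_1=e^{-\lambda_it}$. The normalized autocorrelation is

$$H(t)=\frac1N\sum_{i\ge1}\frac{F_i(2t)}{F_1(2t)}=\frac1N\sum_{i\ge1}e^{-2\lambda_it}.$$

Multiplying $\Sigma$ by a constant only changes the unit of time in $H$.

Constants $c,C$ depend only on $\tau$ and other fixed parameters. "With overwhelming probability" (w.o.p.) means with probability $1-O(N^{-D})$ for every $D$.

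## III. Analysis of the edge modes

Let $\mathcal A_1<\mathcal A_2<\cdots$ be the Airy$_1$ points, oriented as the eigenvalues of the stochastic Airy operator [17].

**Theorem 1.** *For every regular model, $0<\epsilon\le1/2$ and $k\le N^{1-\epsilon}$,*

$$\boxed{d_{TV}\Big(\big((3\pi N/2)^{2/3}X^{-1}(x_i)\big)_{i\le k},\ (\mathcal A_i)_{i\le k}\Big)\le CN^{-\epsilon/10}.}$$

Throughout the proof,

$$K\asymp N^{1-2\epsilon/3},\qquad\ell=(K/N)^{2/3},\qquad\omega\asymp N^{\epsilon/200}.$$

We take $\Sigma$ diagonal, and set $A=\Sigma^{-1}$ and $\mathcal V=\operatorname{span}(u_1,\dots,u_K)$. The density of $W$ is proportional to $(\det W)^{(P-N-1)/2}e^{-P\operatorname{tr}(AW)/2}$.

### A. The edge eigenspace

**Lemma 1.** *There is a bounded deterministic number $\bar a$ such that, w.o.p., the compression of $A-\bar a$ to $\mathcal V$ has norm at most $C\sqrt{K/N}$.*

*Proof.* Rescale $\Sigma$ so that $\xi_+=1$. Put $t_a=\sigma_a/(1-\sigma_a)$, which is bounded, and $\langle h\rangle=P^{-1}\sum_ah_a$. Condition 3 gives

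$$\langle t^2\rangle=1,\qquad\langle t+t^2\rangle=E,\qquad\langle t^2+t^3\rangle\ge c.\tag{2}$$

For a unit vector $u$, let $\zeta(u)=E\,u^T\Sigma u$.

*Step 1: w.o.p., $|\zeta(v)-1|\le C\sqrt\ell$ for all unit $v\in\mathcal V$.* Let $s=\pm\sqrt\ell$ and $A_s=A+s(E-A)$. The first variation of the edge in the direction $E-A$ is $-E\langle t^2\rangle+\langle t+t^2\rangle=0$. Delete the boundedly many exceptional coordinates of Appendix A. The covariance $A_s^{-1}$ on the remaining ones has a regular edge at $E+O(\ell)$. Put $E'=E+C\ell$. By (A1), interlacing and Sylvester's law of inertia, the form

$$W-E'-sE'(E\Sigma-1)=\Sigma^{1/2}(ZZ^T/P-E'A_s)\Sigma^{1/2}$$

has at most $r_0$ positive eigenvalues w.o.p.

Also $\Sigma\preceq CW$ w.o.p., since $ZZ^T/P\succeq c$. For $u$ in the span of the outlier eigenvectors, the value of the form at $u+\beta v$ is therefore at least

$$c\,u^TWu-C|s\beta|\sqrt{u^TWu}-\beta^2\big[C\ell+sE'(\zeta(v)-1)\big].$$

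If $|\zeta(v)-1|/\sqrt\ell$ exceeded a large constant, one sign of $s$ would make the form positive definite in dimension $r_0+1$. This proves the claim.

Let $\mathcal G$ be the event that this bound, (A1) and (A2) hold. It depends only on the eigenvalues and on $\mathcal V$.

*Step 2: one eigenvector.* Write $W=xuu^T+W'$, with $W'$ acting on $u^\perp$. The Jacobian is $|\det(x-W')|$, and the compression of $A$ to $u^\perp$ has determinant $(u^T\Sigma u)\det A$. Let $du$ be the uniform probability on the sphere. The Wishart normalization shows that eigenpairs have intensity

$$\frac{\sqrt\pi\,(P/2)^{(N+P-1)/2}}{\Gamma(N/2)\Gamma(P/2)}\,\frac{(\det A)^{1/2}x^{(P-N-1)/2}e^{-Px\,u^TAu/2}}{(u^T\Sigma u)^{(P-1)/2}}\;\mathbb E_u|\det(x-W')|\,dx\,du,$$

where $\mathbb E_u$ refers to a Wishart law with $P-1$ degrees of freedom. An indicator may be inserted inside $\mathbb E_u$. We insert that of $\mathcal G\cap\{x=x_1\}$ and bound the determinant by (A2).

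Use $|x_1-E|\le N^{-1/2}$, Stirling's formula, and $\sigma_a^{-1}=(t_a+t_a^2)^{-1}+2-\sigma_a$. For every symmetric Borel set $\mathcal S$ we obtain

$$\mathbb P(\mathcal G,\,u_1\in\mathcal S)\le e^{C\sqrt N}\int_{\mathcal S}\mathbf 1_{|\zeta-1|\le C\sqrt\ell}\;e^{\frac P2(\zeta-1-\log\zeta)}\,d\varpi,\tag{3}$$

where

$$d\varpi=(\det M)^{1/2}e^{-\frac N2(u^TMu-1)}du,\qquad M=\operatorname{diag}\frac{PE}{N(t_a+t_a^2)}\succ0.$$

Put $\Xi_h(u)=P^{-1}\sum_ah_a(NM_{aa}u_a^2-1)$. We have $e^{1-y}\le1/y$ for $y>0$, and $\int(u^TM'u)^{-N/2}du=(\det M')^{-1/2}$ for $M'\succ0$. Hence, if all $h_a<1$,

$$\int e^{P\Xi_h/2}d\varpi\le\prod_ae^{-h_a/2}(1-h_a)^{-1/2}.$$

In particular $\varpi$ has mass at most one. For bounded $h$ with $\langle h^2\rangle\le\kappa$, Chernoff's bound gives, for small $s$,

$$\varpi(|\Xi_h|\ge s)\le2\exp\big[-Ps^2(1-Cs)/(4\kappa)\big].\tag{4}$$

By (2), $\Xi_{t+t^2}=0$ and $\Xi_{t^2}=\zeta-1$. So $\zeta-1=\Xi_h$ for $h=-t+c(t+t^2)$. For small $c$, (2) gives $\langle h^2\rangle\le1-c'$. By (4), the integrand in (3) is then bounded in $L^p(\varpi)$ for some $p>1$.

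Next, $u^TAu-\bar a=\Xi_{h'}$, with $h'_a=(t_a+t_a^2)/(E\sigma_a)$ and $\bar a=\langle h'\rangle$. Hölder's inequality and (4) yield

$$\mathbb P(\mathcal G,\,|u_1^TAu_1-\bar a|\ge s)\le e^{C\sqrt N-cNs^2}.\tag{5}$$

Since $A$ is bounded, this holds for all $s>0$ after decreasing $c$.

*Step 3: the whole subspace.* Let $b$ be the norm to be bounded. Condition on all eigenvalues and on the eigenvectors outside $\mathcal V$, and assume $\mathcal G$. Relative to Haar measure, the frame $(u_1,\dots,u_K)$ has density proportional to

$$\exp\Big[\frac P2\sum_{i=1}^K(E-x_i)\,u_i^T(A-\bar a)u_i\Big].\tag{6}$$

A plane rotation changes the compression of $A-\bar a$ by a matrix of rank at most $4$ and norm at most $2b$. It thus changes the exponent by at most $CN\ell b$. So $u_1$ has density at least $e^{-CN\ell b}$ on the sphere of $\mathcal V$.

On a cap of radius $1/4$, whose measure is at least $e^{-CK}$, we have $|u^T(A-\bar a)u|\ge b/2$. With (5),

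$$\mathbb P(\mathcal G,\,s\le b\le2s)\le e^{CK+CN\ell s+C\sqrt N-cNs^2}.$$

Sum over dyadic $s\ge C\sqrt{K/N}$, using $\ell\ll\sqrt{K/N}$ and $\sqrt N\ll K$. ∎

### B. The angular integral

By Lemma 1, the integral of (6) has the following form, with the small coupling $g\asymp(N/K)\,\ell\sqrt{K/N}=(K/N)^{1/6}$.

**Lemma 2.** *Let $B$ be a symmetric $K\times K$ matrix with $\|B\|\le1$. Let $0<g\le K^{-c}$, and $\mathsf Y=\operatorname{diag}(y)$ with $\|\mathsf Y\|\le C$. Put*

$$\Psi(y)=\log\int_{SO(K)}e^{Kg\operatorname{tr}(O^TBO\mathsf Y)}dO.$$

*Then $|\partial_i\Psi|\le Kg$ and $\|\nabla^2\Psi\|\le CKg^2$. For each $y$ there is a polynomial $\mathsf p$, of bounded degree and with bounded coefficients, such that $\partial_i\Psi(y)=Kg\,\mathsf p(y_i)+O(g)$ for all $i$.*

*Proof.* Put $\mathsf B=O^TBO$, and let $\mathbb E$ refer to the tilted measure. Then $\partial_i\Psi=Kg\,\mathbb E\mathsf B_{ii}$.

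In the Hilbert–Schmidt metric, $SO(K)$ has Ricci curvature $(K-2)/4$, while the exponent has Hessian $O(Kg)$. The Bakry–Émery criterion [18] gives $\operatorname{Var}F\le CK^{-1}\mathbb E|\nabla F|^2$. Applied to $F=Kg\sum_ic_i\mathsf B_{ii}$, this bounds $\nabla^2\Psi$. It also gives $\operatorname{Var}\mathsf t(\mathsf w)=O(K^{-2})$ for each fixed word $\mathsf w$ in $\mathsf B,\mathsf Y$, where $\mathsf t=K^{-1}\operatorname{tr}$.

Let $\Omega$ range over the generators $e_ae_b^T-e_be_a^T$, $a<b$. They satisfy

$$\sum_\Omega\Omega M\Omega=M^T-\operatorname{tr}M,\qquad\sum_\Omega\operatorname{tr}(M\Omega)\,\Omega=M^T-M.$$

Integrate $\mathsf w\Omega$ by parts along $O\mapsto Oe^{s\Omega}$ and sum over $\Omega$. In operator norm,

$$\sum_{\mathsf w=\mathsf w_1\mathsf B\mathsf w_2}\mathbb E\big[\mathsf w_1\mathsf B\,\mathsf t(\mathsf w_2)-\mathsf w_1\mathsf t(\mathsf B\mathsf w_2)\big]=2g\,\mathbb E\big[\mathsf w(\mathsf B\mathsf Y-\mathsf Y\mathsf B)\big]+O(1/K).$$

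Replacing the traces by their means costs $O(1/K)$. If $\mathsf w$ ends in $\mathsf B$, the identity thus expresses $\mathbb E\mathsf w$ through shorter words, with bounded coefficients, and through two words multiplied by $g$. If $\mathsf w$ ends in $\mathsf Y$, that factor leaves the expectation.

Induction on $j$, and for each $j$ on the length of $\mathsf w$, shows that $\mathbb E\mathsf w$ is a polynomial in $\mathsf Y$ up to $O(g^j+1/K)$. Its degree is at most $|\mathsf w|+2j$ and its coefficients are bounded. The case $j=0$ is trivial. Take $\mathsf w=\mathsf B$ and a fixed $j$ with $g^j\le1/K$. ∎

### C. Local gases

Put $\bar y_i=(i/K)^{2/3}$, $d_i=K^{-2/3}i^{-1/3}$, and $\rho(dy)=\frac32\sqrt y\,dy$ on $y>0$. Let $\mathcal B(\omega)$ be the box $|y_i-\bar y_i|\le\omega d_i$, $i\le K$. For $y<b$ define

$$J_b(y)=-3\sqrt b+\frac{3y}2\int_b^\infty\frac{ds}{\sqrt s\,(s-y)},\qquad J=J_{2^{2/3}}.$$

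Direct calculation gives

$$J_{b'}-J_b=\int_b^{b'}\frac{\rho(ds)}{y-s},\qquad J_b(Ly)=\sqrt L\,J_{b/L}(y),\qquad J_b'=\int_b^\infty\frac{\rho(ds)}{(s-y)^2}.\tag{7}$$

For $0<y<b$ we also have $J_b(y)=\mathrm{PV}\!\int_0^b\rho(ds)/(y-s)$.

Freeze points $y_{K+1}<\dots<y_{2K}$ with $|y_j-\bar y_j|\le\omega d_j$. A *local gas* is a probability $\nu$ on $\mathcal B(\omega)$ with $\nu(\mathcal B(\omega/2))\ge1-1/K$ and with density

$$p(y)\propto\prod_{i\le K,\ i<j\le2K}(y_j-y_i)_+\prod_{i\le K}e^{V(y_i)},\qquad V'=-KJ+\mathsf e\ \text{ on }[-1,5/4].$$

It is *balanced* if $\|\mathsf e\|_\infty\le C\omega$.

Let $\omega^4\le k\le K$ and $L=(k/K)^{2/3}$. Let $\psi$ be bounded in $C^4$, with support in a fixed compact set. Assume either that $L\to0$, or that $L=1$ and this set lies in $(0,1)$. For $|\theta|\le1$ put

$$S_\theta(y)=y+\theta\frac Lk\psi(y/L),\qquad D(w,w')=\frac{\psi(w)-\psi(w')}{w-w'},\qquad Q(\psi)=\frac12\iint D^2\,d\rho\,d\rho.$$

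The map $S_\theta$ acts on each particle and fixes the frozen ones. Let $\mathcal L_\theta=\log[p(S_\theta y)\prod_iS_\theta'(y_i)/p(y)]$.

**Lemma 3.** *On ordered configurations in $\mathcal B(\omega)$,*

$$\mathcal L_\theta=\theta\mathcal Z-\frac{\theta^2}2Q(\psi)+\sum_{i\le K}\int_{y_i}^{S_\theta y_i}\mathsf e+\theta^2O(\omega/k+\sqrt L),$$

*where $\mathcal Z$ does not depend on $\theta$ and $|\mathcal Z|\le C\omega$.*

*Proof.* Put $w_i=y_i/L$, $b=2^{2/3}/L$ and $\Delta=\sum_{i\le2K}\delta_{w_i}-k\rho|_{[0,b]}$. This measure has mass zero, and its distribution function is $O(\omega)$. Each pair contributes $\log(1+\theta D(w_i,w_j)/k)$ to $\mathcal L_\theta$. Apart from $\mathsf e$, the coefficient of $\theta$ is therefore

$$\mathcal Z=\frac1k\sum_{i<j}D(w_i,w_j)+\frac1k\sum_i\psi'(w_i)-\sum_i\psi(w_i)J_b(w_i).$$

The principal-value formula gives $\frac12\iint_{[0,b]^2}D\,d\rho\,d\rho=\int\psi J_b\,d\rho$. So the terms of order $k$ cancel, and

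$$\mathcal Z=\int F\,d\Delta+\frac1{2k}\iint D\,d\Delta\,d\Delta+O(1),\qquad F(w)=\int_0^bD(w,\cdot)\,d\rho-\psi(w)J_b(w).$$

By (7), $F$ does not depend on $b$, and $F'(w)=O((1+|w|)^{-2})$. Also $\partial_w\partial_{w'}D$ is integrable. Integration by parts gives $|\mathcal Z|\le C\omega$.

In the same way $k^{-2}\sum_{i<j}D^2=Q+O(\omega/k+\sqrt L)$, the last error coming from the tail beyond $b$. The cubic terms and the rest of the Jacobian are $O(\theta^2/k)$. The second-order term from $KJ$ is $O(\theta^2KL^2/k)=O(\theta^2\sqrt L)$. ∎

The maps $S_\theta^{\pm1}$ move $y_i$ by at most $Cd_i$. Changing variables on $\mathcal B'=\mathcal B(3\omega/4)$ gives

$$1-\frac1K\le\int_{\mathcal B'}e^{\mathcal L_\theta}d\nu\le1,\qquad d_{TV}(\nu,S_\theta\nu)=\int_{\mathcal B'}(1-e^{\mathcal L_\theta})_+d\nu+O(1/K).\tag{8}$$

For a balanced gas, the term with $\mathsf e$ is $O(|\theta|\omega L)$. Hence

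$$d_{TV}(\nu,S_\theta\nu)\le C|\theta|\omega+C/K.\tag{9}$$

Suppose also that $\omega L\to0$ and $Q(\psi)\to Q$. By (8), the Laplace transform of $\mathcal Z$ on $\mathcal B'$ tends to $e^{\theta^2Q/2}$ for $|\theta|\le1$. So $\mathcal Z$ converges in law to $\mathcal N(0,Q)$, and along any sequence of balanced gases

$$d_{TV}(\nu,S_1\nu)\to\operatorname{erf}\sqrt{Q/8}.\tag{10}$$

**Lemma 4.** *Let $\nu,\tilde\nu$ be balanced gases, and suppose $\omega\sqrt L\to0$. Their marginals on the first $k$ particles satisfy $d_{TV}(\nu_k,\tilde\nu_k)\le C\omega^2\sqrt L$.*

*Proof.* Let $\eta=C_1\omega/K$ with $C_1$ large, and let $\nu^\pm$ be $\nu$ translated by $\pm\eta$ in every coordinate. We claim that $\nu^+\succeq\tilde\nu\succeq\nu^-$ in the order of Appendix B.

Each density is the log-supermodular function $\prod_{i<j\le K}(y_j-y_i)_+$ times one-particle factors supported on intervals. The endpoints of these intervals for $\nu^+$ lie to the right of those for $\tilde\nu$. On their overlap, the ratio of the factors has logarithmic derivative

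$$\sum_{K<j\le2K}\Big[\frac1{\tilde y_j-y}-\frac1{y_j+\eta-y}\Big]+K[J(y)-J(y-\eta)]+\mathsf e(y-\eta)-\tilde{\mathsf e}(y).$$

The sum is nonnegative because $y_j+\eta\ge\tilde y_j$. The rest is at least $cK\eta-C\omega\ge0$ by (7). This proves the first relation, and the second follows by symmetry.

The relations pass to the marginal densities. Let $\mathcal U$ be the upward closure of $\{p_k^+>\tilde p_k\}$. The order implies $p_k^+\ge\tilde p_k$ on $\mathcal U$. Since $\mathcal U$ is increasing,

$$d_{TV}(\nu_k^+,\tilde\nu_k)=\nu_k^+(\mathcal U)-\tilde\nu_k(\mathcal U)\le\nu_k^+(\mathcal U)-\nu_k^-(\mathcal U)\le2\,d_{TV}(\nu_k^+,\nu_k).$$

Choose $\psi=1$ on $[-1,2]$ and $\theta=\eta k/L=C_1\omega\sqrt L$. Then $S_\theta$ translates the first $k$ particles by $\eta$, and (9) concludes the proof. ∎

### D. Proof of Theorem 1

Put $y_i=X^{-1}(x_i)/\ell$, and condition on all eigenpairs with index outside $\{1,\dots,K\}$.

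**Lemma 5.** *With probability $1-O(1/N)$, the conditional law of $(y_i)_{i\le K}$ is within $C\omega^2(K/N)^{1/6}$ of a balanced gas in total variation.*

*Proof.* By (A1), Lemma 1 and Markov's inequality, we may assume that the conditioned eigenvalues obey (A1), that the bound of Lemma 1 holds, and that $\mathcal B(\omega/2)$ has conditional probability at least $1-N^{-2}$. Restrict the law to $\mathcal B(\omega)$. Put

$$G(y)=\frac{E-X(\ell y)}\ell,\qquad\mathcal W(y,y')=\log\frac{G(y)-G(y')}{y-y'}.$$

Integrate (6) over the frame; the integrals over $O(K)$ and $SO(K)$ agree. Up to a constant, the log-density is

$$\sum_{i\le K,\ i<j\le2K}\log(y_j-y_i)+\sum_{i\le K}U(y_i)+R(y),$$

where

$$R=\sum_{i<j\le K}\mathcal W(y_i,y_j)+\Psi(G(y_1),\dots,G(y_K)),\qquad U(y)=\sum_{2K<j\le cN}\log(y_j-y)+U_0(y),$$

$$U_0=\sum_{K<j\le cN}\mathcal W(y,y_j)+\sum_{j\notin[1,cN]}\log|X(\ell y)-x_j|+\tfrac{P-N-1}2\log X(\ell y)-\tfrac{P\bar a}2X(\ell y)+\log G'(y).$$

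Take $\mathsf p$ from Lemma 2 at the point $(G(\bar y_i))_i$, and define $U_1$ by

$$U_1'(y)=\sum_{j\le K}\partial_y\mathcal W(y,\bar y_j)+Kg\,G'(y)\,\mathsf p(G(y)).$$

The derivatives of $\mathcal W$ are $O(\ell)$, and $\ell\le g$. So $R-\sum_iU_1(y_i)$ has partial derivatives $O(g)$ at $\bar y$, and Hessian $O(Kg)$ on the box. Since $\sum_{i\le K}d_i\le C$ and $\sum_{i\le K}d_i^2\le C/K$, its oscillation on the box is $O(g\omega^2)$. Dropping it gives a local gas with $V=U+U_1$, at the stated distance.

It remains to show that this gas is balanced. By (A1) and (7),

$$\sum_{2K<j\le cN}\frac1{y-y_j}=K(J_b-J)(y)+O(\omega),\qquad b\asymp1/\ell.$$

The functions $KJ_b$, $U_0'$ and $U_1'$ are analytic and bounded by $N^C$ on a disc of radius $c'/\ell$. On $[-1,5/4]$, each is therefore a polynomial of bounded degree up to $O(1)$. Thus $\mathsf e=\mathsf e_0+O(\omega)$, with $\mathsf e_0$ such a polynomial.

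Apply Lemma 3 with $k=K$ and a fixed $\psi\in C_c^\infty(0,1)$. It gives

$$\mathcal L_{\pm1}=\pm\int\mathsf e_0\psi\,d\rho+O\big(\omega+\|\mathsf e_0\|_\infty\omega/K\big).$$

By (8), $|\int\mathsf e_0\psi\,d\rho|$ is bounded by this error. Finitely many such functionals define a norm on polynomials of the given degree. Hence $\|\mathsf e_0\|_\infty\le C\omega$. ∎

It suffices to prove Theorem 1 for $k=\lfloor N^{1-\epsilon}\rfloor$. Take two regular models with sizes in $[N,2N]$, and use the same $K$ and $\omega$ for both. In each, the variables of the theorem are $(3\pi K/2)^{2/3}y_i$. By Lemmas 4 and 5, their laws differ by at most

$$C\omega^2\big[(K/N)^{1/6}+(k/K)^{1/3}\big]\le CN^{-\epsilon/10}.$$

Compare the given model successively with the models $\Sigma=I$, $q=1/2$ of sizes $N,2N,4N,\dots$, keeping only the first $k$ coordinates. The errors are summable, so these laws converge in total variation. Their weak limit is the law of $(\mathcal A_i)_{i\le k}$ by Appendix A. ∎

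## IV. Signal detection threshold

### A. The optimal test

Consider two regular models with the same $N$ and $P$, and mark the second with a tilde. We compare three observations:

$$O_0=(x_i)_{i\le k},\qquad O_1=(x_i/x_1)_{i\le k},\qquad O_2=(\lambda_i/\lambda_k)_{i\le k}.$$

The first suits a known noise level and the second an unknown one. The third consists of the relaxation rates up to the unit of time. In each case, $O_m$ records $(1/x_i)_{i\le k}$ modulo a group $\mathsf G_m$: the trivial group, the dilations, or the increasing affine maps. The smallest possible sum of the two testing errors is $1-d_{TV}(O_m,\tilde O_m)$.

Define

$$\kappa_0=\frac{\tilde v_0-v_0}{v_1},\qquad\kappa_1=\frac{\tilde v_1v_0}{v_1\tilde v_0}-1,\qquad\kappa_2=\frac{\tilde v_2}{\tilde v_1}-\frac{v_2}{v_1}.$$

Let $\|\tilde Y-Y\|$ be the supremum norm on a small fixed disc, and put $l=(k/N)^{2/3}$.

**Theorem 2.** *Let $m\in\{0,1,2\}$, $k\to\infty$ and $k\le N^{1-\epsilon}$. Suppose that $kl^{m-1}\|\tilde Y-Y\|$ is bounded and that $kl^{m-1}\kappa_m\to\theta$. Then*

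$$\boxed{d_{TV}(O_m,\tilde O_m)\longrightarrow\operatorname{erf}\Big(\frac{3\pi\sqrt{2m+1}}{2^{2m+7/2}}\,|\theta|\Big).}$$

*Proof.* Put $n=2m+1$ and $w_i=(3\pi k/2)^{-2/3}\mathcal A_i$. By Theorem 1, we may replace $1/x_i$ by $Y(lw_i)$ under the first hypothesis and by $\tilde Y(lw_i)$ under the second.

Matching Taylor coefficients gives $\mathsf g\in\mathsf G_m$ with $\mathsf g\tilde Y=Y+v_1\kappa_ms^m+O(\|\tilde Y-Y\|\,|s|^{m+1})$. Consequently

$$l^{-1}Y^{-1}\big(\mathsf g\tilde Y(lw)\big)=w+\psi_k(w)/k,\qquad\psi_k(w)\to\theta w^m,\tag{11}$$

locally uniformly on $\mathbb C$. By composing $\mathsf g$ with an element close to the identity, we can add any polynomial of degree less than $m$ to the limit.

Apply Section III to a white model of size $k^2$, with $\epsilon=1/2$. This transfers (A1), (A3) and (10) to $(w_i)_{i\le k}$. In particular, with probability tending to one, these points lie in any given neighborhood of $[0,1]$, and $|w_i-(i/k)^{2/3}|\le k^{\delta-2/3}i^{-1/3}$ for any fixed $\delta>0$.

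We use the seminorm

$$[h]^2=\frac1{2\pi}\iint_{\mathbb R^2}\Big(\frac{h(u)-h(u')}{u-u'}\Big)^2du\,du',$$

which is the Dirichlet energy of the harmonic extension of $h$ to the upper half-plane. The map $\mathfrak z(u)=u-\sqrt{u^2-1}$ sends that half-plane conformally onto a half-disc. So $h_*=\operatorname{Re}\mathfrak z^n$ and $\Phi_*=-\operatorname{Im}\mathfrak z^n$ satisfy

$$[h_*]^2=[\Phi_*]^2=\pi n/2.$$

Both lie in $H^{1/2}(\mathbb R)$. The function $h_*$ is odd and equals the Chebyshev polynomial $2^{n-1}u^n+\cdots$ on $[-1,1]$. The function $\Phi_*$ is even, vanishes outside $[-1,1]$, and satisfies $\Phi_*(\cos\alpha)=\sin n\alpha$.

*Upper bound.* Let $\psi\in C_c^\infty$ agree near $[0,1]$ with $\theta w^m$ plus a polynomial of lower degree. By (10) and (11),

$$\limsup d_{TV}(O_m,\tilde O_m)\le\operatorname{erf}\sqrt{Q(\psi)/8}.$$

Put $h(u)=\frac32u\,\psi(u^2)$. Substituting $w=u^2$ and expanding the square gives

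$$Q(\psi)=\frac\pi2[h]^2-\iint_{u,u'>0}\frac{h(u)^2-h(u')^2}{u^2-u'^2}\,du\,du'.$$

The last integral vanishes because $\mathrm{PV}\!\int_0^\infty du'/(u^2-u'^2)=0$.

We may take $h$ arbitrarily close to $3\theta2^{-n}h_*$ in $H^{1/2}$. To do so, dilate this function slightly, restore its leading coefficient, convolve with a narrow even mollifier, and cut off far away. So $\sqrt{Q(\psi)}$ can be made arbitrarily close to

$$d_*=3\pi\sqrt n\,2^{-n-1}|\theta|.$$

*Lower bound.* Given $O_m$, choose the point of its orbit at which $1/x_i=Y((i/N)^{2/3})$ for the first $m$ of the two indices $k,\lfloor k/2\rfloor$. Apply $l^{-1}Y^{-1}$ and call the result $\hat w$. By rigidity and (11), with $\delta$ small,

$$\hat w_i=w_i+k^{-1}\big[\iota\,\theta w_i^m+\mathsf r(w_i)+o(1)\big],$$

uniformly in $i$ with probability tending to one. Here $\iota$ is $0$ or $1$ according to the hypothesis, and $\mathsf r$ is a random polynomial of degree less than $m$ with coefficients $O(k^\delta)$.

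Take $\phi\in C_c^\infty(-\infty,1)$ with $\int\phi'w^jd\rho=0$ for $j<m$. Taylor expansion and rigidity give, in probability,

$$\sum_{i\le k}\phi(\hat w_i)=\sum_{i\le k}\phi(w_i)+\iota\,\theta\int\phi'w^md\rho+o(1).$$

Put $\Phi(u)=\phi(u^2)$. By (A3), the sum on the right, once centered, is asymptotically Gaussian with variance $[\Phi]^2/2\pi$. Moreover $\int\phi'w^jd\rho=\frac34\int_{\mathbb R}\Phi'u^{2j+1}du$.

For $\Phi_*$ we have $\int\Phi_*'u^jdu=-n\int_0^\pi\cos n\alpha\,\cos^j\alpha\,d\alpha$. This vanishes for $j<n$ and equals $-n\pi2^{-n}$ for $j=n$. Contraction and even mollification preserve the vanishing moments, and give admissible functions $\Phi\to\Phi_*$. The ratio of the shift to the standard deviation tends to

$$\frac{\frac34n\pi2^{-n}|\theta|}{\sqrt n/2}=d_*.$$

Thresholding the statistic gives $\liminf d_{TV}\ge\operatorname{erf}(d_*/\sqrt8)$, which matches the upper bound. ∎

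For $m=2$ we have $kl=k^{5/3}N^{-2/3}$, and $\|\tilde Y-Y\|$ is always bounded. Since the distance increases with $k$, we obtain the following.

**Corollary 1.** *For any two regular models, $d_{TV}(O_2,\tilde O_2)\to0$ if $k/N^{2/5}\to0$. If $|\kappa_2|$ is bounded below, then $d_{TV}(O_2,\tilde O_2)\to1$ if $k/N^{2/5}\to\infty$.*

### B. A model with a varying number of hidden factors

Let $q\to q_0\in(0,1)$ and fix $0<\vartheta<\sqrt{q_0}$. We test $\Sigma=I$ against $\tilde\Sigma=I+\vartheta\Pi$, where $\Pi$ is an orthogonal projection of rank $r$. Each factor is below the threshold of [1].

**Corollary 2.** *There is $c_0>0$ with the following property. Let $N^\epsilon\le r\le c_0N$, and suppose that*

$$\boxed{k_m=N\,r^{-3/(2m+1)}}$$

*tends to infinity. Then $d_{TV}(O_m,\tilde O_m)$ tends to $0$ if $k/k_m\to0$, and to $1$ if $k/k_m\to\infty$. This remains true if boundedly many outliers are added to either model, provided the models stay regular.*

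*Proof.* Near the edge, $\tilde Y$ is analytic in the small parameter $r/N$. The right side of (1) is stationary in $\xi$, so its first variation is $r\log[(1-(1+\vartheta)\xi)/(1-\xi)]$. Take imaginary parts and divide by $-P\operatorname{Im}\xi$. To first order, the quantile at $x$ moves by

$$\frac rP\int_0^\vartheta\frac{dt}{|1-(1+t)\xi(x)|^2}.$$

For the MP law, $|\xi|^2=1/x$ and $2\operatorname{Re}\xi=(x+1-q)/x$. Therefore

$$\tilde Y=Y-\frac rN\chi(Y)+O(r^2/N^2),\qquad\chi(v)=\int_0^\vartheta\frac{qv^2\,dt}{b_t(v)},\qquad b_t(v)=(1+t)(q+t)v-t.$$

To first order, $\kappa_0,\kappa_1,\kappa_2$ equal $-r/N$ times $\chi/v_1$, $v_0(\chi/v)'$ and $v_1\chi''/2$, evaluated at $v_0$. There $b_t(v_0)=v_0(\sqrt q-t)^2>0$. So $\chi>0$, and

$$(\chi/v)'=-\int_0^\vartheta\frac{qt}{b_t^2}\,dt<0,\qquad\chi''=\int_0^\vartheta\frac{2qt^2}{b_t^3}\,dt>0.$$

Thus $|\kappa_m|\asymp\|\tilde Y-Y\|\asymp r/N$, and $kl^{m-1}r/N=(k/k_m)^{(2m+1)/3}$. Apply Theorem 2 along subsequences, and use monotonicity in $k$. Boundedly many outliers change $Y$ by only $O(1/N)$. ∎

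### C. Inferring the signal from the kinetics

In the spirit of [4], fit $H$ by $C\,e^{-\alpha t}t^{-\gamma}$, here at the three times $t,2t,3t$. The fitted exponent is

$$\gamma(t)=\frac1{\log(4/3)}\log\frac{H(t)H(3t)}{H(2t)^2}.$$

The following combination requires no knowledge of the noise level:

$$\hat I(t)=\frac85\log\frac43\cdot\Big(\frac32-\gamma(t)\Big)\Big(\frac{\Gamma(5/2)H(2t)}{H(t)^2}\Big)^{2/3}.$$

**Theorem 3.** *Fix $0<\epsilon<1/5$.*

*(a) In a regular model, if $N^\epsilon\le t\le N^{2/5-\epsilon}$, then $\hat I(t)-v_2/v_1\to0$ in probability. So $\hat I(t)$ separates any two regular models with $|\kappa_2|$ bounded below.*

*(b) Any two regular models with the same $N,P$ can be coupled so that, with probability tending to one,*

$$\tilde H(t)=H(\beta t)\big(1+O(e^{-N^{\epsilon/4}})\big)\quad\text{for all }t\ge N^{2/5+\epsilon},\qquad\beta=\tilde v_1/v_1.$$

*Proof.* (a) By (A1), the counting function near the edge is within $N^\delta$ of its deterministic value, for any fixed $\delta>0$. Hence

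$$e^{-2t(1/x_1-v_0)}H(t)=\int_0^ce^{-2t(Y(s)-v_0)}\rho(ds)+O(N^{\delta-1}).$$

By Laplace's method, the right side equals

$$\frac{\Gamma(5/2)}{(2v_1t)^{3/2}}\Big[1-\frac{15}4\,\frac{v_2/v_1}{2v_1t}+O\big(t^{-2}+N^{\delta-1}t^{3/2}\big)\Big].$$

The exponential prefactor cancels in both ratios that define $\hat I$. Substitution gives $\hat I(t)=v_2/v_1+O(t^{-1}+N^{\delta-1}t^{5/2})$. Take $\delta<\epsilon$.

(b) Let $k=\lfloor N^{2/5-\epsilon}\rfloor$. In (11) with $m=2$, the map $\mathsf g$ has slope $1/\beta$ and $\psi_k\to0$. By (10), there is a coupling under which $\tilde\lambda_i=\beta\lambda_i$ for all $i\le k$, with probability tending to one. By (A1), $t\lambda_i$ and $t\tilde\lambda_i$ exceed $cN^{\epsilon/3}$ for $i>k$. These terms are negligible because $H\ge1/N$. ∎

## V. Conclusion

For Gaussian returns with a regular edge, the law of the top $N^{1-\epsilon}$ eigenvalues of the continuous spectrum depends on the signal, asymptotically, only through the quantile function $X$. The kinetics discards the position of the edge, and an unknown noise level discards its scale. The first surviving coefficient is $v_2/v_1$, and detecting a fixed change in it takes about $N^{2/5}$ modes. A fitted decay exponent does this up to time $N^{2/5-\epsilon}$. After time $N^{2/5+\epsilon}$, the normalized autocorrelation agrees with that of white noise of a suitable variance, in the sense of Theorem 3(b).

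In this setting, evidence drawn from a few slow modes must therefore come from knowledge of the noise level, or from the common factor $e^{-\int\mathsf m}$, which depends on the whole spectrum. Our results are asymptotic and do not decide the empirical claim of [4]. They do not cover Pearson normalization, heavy tails or temporal dependence.

## Appendix A: Spectral estimates

**Theorem (rigidity).** *In a regular model, for each $\delta>0$, w.o.p. $x_0\ge E+c$ if $r_0\ge1$, and*

$$|x_i-X((i/N)^{2/3})|\le N^{\delta-2/3}i^{-1/3}\qquad(1\le i\le cN).\tag{A1}$$

*With the normalization $\xi_+=1$, w.o.p. also*

$$\sum_{j\ne1}\log|x_1-x_j|\le P(E-1)+\log|\det(1-\Sigma)|-(P-N)\log E+C\sqrt N.\tag{A2}$$

For bounded $\Sigma$, the first assertion is rigidity at one regular edge [7, Theorem 3.14], together with exact separation [19]. The latter holds w.o.p. by Gaussian concentration of singular values. The same theorem of [7] gives the averaged local law: w.o.p.,

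$$\Big|\sum_j\frac1{z-x_j}+\frac{P-N}z-P\xi(z)\Big|\le\frac{N^\delta}{\operatorname{Im}z},$$

uniformly for $|\operatorname{Re}z-E|\le c$ and $N^{-1/2}\le\operatorname{Im}z\le1$. At $z=E+\mathrm i$, the quantity $\sum_j\log|z-x_j|+(P-N)\log|z|$ is within $N^\delta$ of the real part of (1) w.o.p. This follows from tightness of centered analytic linear statistics [20] and Gaussian concentration. Integrating the local law down to $x_1+\mathrm iN^{-1/2}$ gives (A2), since $\xi$ is bounded near $E$.

For general $\Sigma$, call a coordinate *exceptional* if $\sigma_a>2/\tau$ before any rescaling. There are boundedly many, and each is counted in $r_0$. Deleting them, or lowering their variances to $2/\tau$, changes $X$ by $O(1/N)$. With our labelling, the eigenvalues of these two bounded models lie respectively above and below $x_i$, which gives the first assertion. Either modification changes $\sum_j\log|z-x_j|$ and the right side of (A2) by $O(\log N)$, which gives (A2).

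**Theorem (white edge).** *Let $\Sigma=I$ and $q=1/2$. For fixed $k$, the variables of Theorem 1 converge in law to $(\mathcal A_i)_{i\le k}$ [17, Theorem 1.4]. If instead $k=\sqrt N$, $w_i=X^{-1}(x_i)/l$ and $\phi\in C_c^\infty(\mathbb R)$, then [21, Section 8]*

$$\sum_i\phi(w_i)-k\int\phi\,d\rho\ \text{ converges in law to a Gaussian of variance }[\Phi]^2/2\pi,\tag{A3}$$

*where $\Phi(u)=\phi(u^2)$.*

Both results are published with $X$ replaced by its linearization. By (A1), this changes the variables and the centered sum by $o(1)$.

## Appendix B: Total positivity

For probability densities on $\mathbb R^K$, write $p\succeq\tilde p$ if $p(y\vee y')\,\tilde p(y\wedge y')\ge p(y)\,\tilde p(y')$ for all $y,y'$.

**Theorem** [22]. *If $p\succeq\tilde p$, then their marginals on any set of coordinates satisfy the same relation. Moreover, $p$ gives every increasing set at least as much mass as $\tilde p$ does.*
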